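\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{On R\'enyi Functional Representations without Poisson Processes and the Gaussian Rate-Distortion-Perception Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the R\'enyi Strong Functional Representation Lemma of Wei and Kountouris, with the same constants, for Polish alphabets and finite information terms. No point process or matching lemma is used. A selection rule on an i.i.d.\ codebook returns an exact sample whose index is $\lceil SL\rceil$, where $L$ is the likelihood ratio and $S$ is an independent exponential variable, and the entropy bounds follow by convexity. The bounds contain Lagrange multipliers, which we show exist exactly for orders $\alpha>(\sqrt5-1)/2$, $\alpha\ne1$. Strictly below this threshold, no finite bound in terms of Sibson's information of order $\alpha+1$ is possible. The other main claim of the same paper, a closed form for the scalar Gaussian R\'enyi rate-distortion-perception function under squared error, cannot be proved as stated. It is the minimum over zero-mean jointly Gaussian pairs, but it exceeds the true function for every $\alpha\neq1$ and every distortion strictly between zero and the source variance.
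\end{abstract}

\section{Introduction}
A channel $P_{Y|X}$ can be simulated by sharing a random codebook and transmitting the index $K$ of one codeword. The Strong Functional Representation Lemma (SFRL) of Li and El Gamal~\cite{LE} bounds the Shannon entropy of this index in terms of $I(X;Y)$. When long descriptions are penalized exponentially, as in Campbell's cost~\cite{Campbell}, the quantity to control is the R\'enyi entropy $H_\alpha(K)$.

Wei and Kountouris~\cite{WK} state two main results in this setting, both in terms of Sibson's mutual information $I_\alpha$~\cite{Sibson,Verdu}. One is a R\'enyi-SFRL \cite[Thm.~3]{WK}. The other is a closed form for a R\'enyi version of the Rate-Distortion-Perception (RDP) function~\cite{BM} of a Gaussian source \cite[Thms.~1 and~2]{WK}. We refer throughout to the January 2026 version of their paper.

Their proof of the R\'enyi-SFRL uses the Poisson functional representation~\cite{LE,Maddison}. Codewords arrive at the times of a Poisson process, each time is divided by a likelihood ratio, and the smallest quotient wins. The displacement theorem gives the law of the winner. To bound its index, one must then condition on the winner and count the points that arrived earlier. This is the work done by the generalized Poisson matching lemma of Li and Anantharam~\cite{LA}, from which the required moment bounds follow \cite{Li24}, \cite[Lemma~2]{HAL}. The simplest account known to us is Yehudayoff's~\cite{Yeh}, for finite alphabets. It uses marking, scaling and superposition of Poisson processes, followed by the same conditioning and counting.

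Recent sharper bounds on conditional entropies given the codebook also use the Poisson construction~\cite{Li26,FHAL}. Rejection sampling avoids it~\cite{HJMR,HALF}, but is causal, and causal samplers are in general suboptimal under exponential costs~\cite{LV,HAL}.

Our main contribution is a construction in which the index does not have to be counted. Codeword $k$ arrives at a uniform time in $(k-1,k)$, so its index is its arrival time rounded up. One coin per codeword removes the resulting bias, and a single product of probabilities gives the joint law of the output and the index. Dividing time by the likelihood ratio comes from~\cite{LE,Maddison}. The coin adapts the exponential attenuation of Lee and Singla \cite[Thm.~A.2]{LS} for contention resolution. We are not aware of an earlier use of this combination for exact sampling. The passage from the index to its moments is the usual one~\cite{LA,Li24}, and a tangent-line inequality replaces the infinite-dimensional optimization in~\cite{WK}. This proves the R\'enyi-SFRL whenever its bounds are defined, that is, for finite information terms and $\alpha>(\sqrt5-1)/2$, $\alpha\ne1$.

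We also identify the parts of~\cite{WK} that admit no proof. First, the R\'enyi-SFRL is stated there for all $\alpha>1/2$, $\alpha\neq1$, but its multipliers do not exist for $\alpha\le(\sqrt5-1)/2$. Second, the Gaussian formula is false for every $\alpha\ne1$ throughout its stated distortion range. We show that it becomes true when the minimization is restricted to zero-mean jointly Gaussian pairs.

Section~\ref{sec_prelim} fixes the definitions, and Section~\ref{sec_gauss} corrects the Gaussian formula. Section~\ref{sec_sfrl}, which can be read independently of Section~\ref{sec_gauss}, contains the whole proof of the R\'enyi-SFRL. The appendices prove the two corrections.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Notation}
Alphabets are Polish spaces and maps are Borel measurable. Logarithms are binary, $[u]^+=\max\{u,0\}$, and $\phi_v$ is the density of $\mathcal N(0,v)$. The order $\alpha$ always lies in $(0,1)\cup(1,\infty)$. We write $\alpha_0=(\sqrt5-1)/2$ for the positive root of $\alpha^2+\alpha=1$.

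\subsection{R\'enyi information quantities}
\begin{definition}[Entropy, divergence and information]
If $K$ has probability mass function (pmf) $(p_k)$, and $P,Q$ have densities $p,q$ with respect to a measure $\nu$, then
\begin{align*}
H_\alpha(K)&=\frac1{1-\alpha}\log\sum_kp_k^\alpha,\\
D_\alpha(P\|Q)&=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\nu,\\
I_\alpha(X;Y)&=\inf_{Q_Y}D_\alpha(P_{XY}\|P_X\times Q_Y).
\end{align*}
\end{definition}
We write $D(\cdot\|\cdot)$ and $I(X;Y)$ for relative entropy and Shannon's mutual information. We use Sibson's formula~\cite{Sibson,Verdu}: if $P_{XY}$ has density $W(y|x)$ with respect to $P_X\times\nu$, with $\nu$ $\sigma$-finite, and $A(y)=\int W(y|x)^\alpha\,dP_X(x)$, then
\begin{equation}
\label{eq_sibson}
I_\alpha(X;Y)=\frac{\alpha}{\alpha-1}\log J,\qquad J=\int A^{1/\alpha}\,d\nu .
\end{equation}
When this value is finite, the infimum is attained by the law $Q_{Y_\alpha}$ with density $A^{1/\alpha}/J$. For $\alpha>1$, finiteness of $I_\alpha$ implies that such $\nu$ and $W$ exist.

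\subsection{Functional representations}
\begin{definition}[Representation with an index]
A representation of $(X,Y)$ consists of a random variable $Z$ independent of $X$, possibly on an extended probability space, and a positive integer $K$ that is a function of $(X,Z)$, such that $Y$ is almost surely a function of $(K,Z)$.
\end{definition}
In particular, $Y=g(X,Z)$ almost surely for a deterministic map $g$.

\section{The Gaussian R\'enyi RDP Function}
\label{sec_gauss}
\subsection{Problem formulation}
Let $X\sim\mathcal N(0,\sigma^2)$ and $0<D<\sigma^2$. For a divergence $d_P$ and $\Delta\in[0,\infty]$, define
\begin{equation}
\label{eq_rdp}
\begin{aligned}
&R_\alpha(D,\Delta)=\inf_{P_{Y|X}}I_\alpha(X;Y)\\
&\text{subject to }\ \E[(X-Y)^2]\le D,\quad d_P(P_X,P_Y)\le\Delta .
\end{aligned}
\end{equation}
As in~\cite{WK}, assume that the variances $\gamma$ with $d_P(P_X,\mathcal N(0,\gamma))\le\Delta$ form a closed interval $\mathcal I_P$, which necessarily contains $\sigma^2$. Put $\mathcal I_D=[(\sigma-\sqrt D)^2,(\sigma+\sqrt D)^2]$, let $\gamma^\star$ be the point of $\mathcal I_D\cap\mathcal I_P$ nearest to $\sigma^2-D$, and set
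\begin{gather}
c=\frac{\sigma^2+\gamma^\star-D}{2\sigma^2},\qquad v=\gamma^\star-c^2\sigma^2,\label{eq_cv}\\
G_\alpha(D,\Delta)=\frac12\log\Big(1+\alpha\frac{c^2\sigma^2}{v}\Big).\notag
\end{gather}
Theorem~2 of~\cite{WK} asserts that $R_\alpha=G_\alpha$. Theorem~1 there is the case $\Delta=\infty$, in which $G_\alpha=\frac12\log(1+\alpha(\sigma^2-D)/D)$.

\subsection{Suboptimality of the Gaussian test channel}
\begin{theorem}[Corrected Gaussian formula]
\label{thm_gauss}
Under the assumptions above, for every $\alpha\ne1$:
\begin{enumerate}
\item[(i)] $G_\alpha(D,\Delta)$ is the minimum in~\eqref{eq_rdp} over zero-mean jointly Gaussian pairs $(X,Y)$.
\item[(ii)] Some channel has $Y\sim\mathcal N(0,\gamma^\star)$, $\E[(X-Y)^2]=D$ and $I_\alpha(X;Y)<G_\alpha(D,\Delta)$. Hence $R_\alpha(D,\Delta)<G_\alpha(D,\Delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of Proof]
Part (i) is a minimization of the correlation coefficient. For (ii), we perturb the Gaussian joint density in a direction that preserves both marginals and $\E[XY]$, and along which $I_\alpha$ has nonzero derivative. Appendix~\ref{apx_gauss} gives the full proof.
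\end{proof}

\begin{remark}
One instance can be checked by hand. Let $\Delta=\infty$. Independently of $X$, output $Y=0$ with probability $D/\sigma^2$, and $Y=X$ otherwise. Taking $Q_Y$ to be the point mass at $0$ gives $I_\alpha\le\frac{\alpha}{1-\alpha}\log(\sigma^2/D)$ for $\alpha<1$. For $\alpha=1/4$ and $D=2^{-12}\sigma^2$ this is $4$ bits, whereas $G_\alpha>5$.
\end{remark}

\begin{remark}
The converse in \cite[App.~A]{WK} considers a Markov chain $X\to\tilde X\to\tilde Y$ and needs a lower bound on $I_\alpha(X;\tilde Y)$. The convolution estimated in its Step~2 computes $I_\alpha(\tilde X;\tilde Y)$, which is an upper bound on that quantity.
\end{remark}

\section{R\'enyi Functional Representation Bounds}
\label{sec_sfrl}
We first spell out the multipliers that appear in \cite[Thm.~3 and App.~C]{WK}. For real $\lambda,\mu$ and $k\ge1$, put
\begin{equation}
\label{eq_w}
\begin{aligned}
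m_k&=k^\alpha,& w_k&=(\lambda m_k+\mu)/\alpha&&(\alpha<1),\\
m_k&=\log k,& w_k&=-(\lambda m_k+\mu)/\alpha&&(\alpha>1).
\end{aligned}
\end{equation}
We call $(\lambda,\mu)$ \emph{multipliers for} $C<\infty$ if
\begin{equation}
\label{eq_q}
q_k=([w_k]^+)^{\frac1{\alpha-1}}\ \text{ is a pmf and }\ \sum_kq_km_k=C.
\end{equation}
For $\alpha<1$ this includes the requirement that all $w_k>0$.

\begin{theorem}[R\'enyi-SFRL]
\label{thm_sfrl}
Let $(X,Y)\sim P_{XY}$. In each of the following cases there is a representation $(Z,K)$ with the stated properties.
\begin{itemize}
\item Case $\alpha<1$: Suppose $C_\alpha:=2^{\alpha I_{\alpha+1}(X;Y)}+\alpha$ is finite. Then $\E[K^\alpha]\le C_\alpha$, and for any multipliers for $C_\alpha$,
\begin{equation}
\label{eq_main1}
H_\alpha(K)\le\frac1{1-\alpha}\log\Big(\frac\lambda\alpha C_\alpha+\frac\mu\alpha\Big).
\end{equation}
\item Case $\alpha>1$: Let $Q_Y$ be any law for which $C_{\log}:=I(X;Y)+D(P_Y\|Q_Y)+1$ is finite. Then $\E[\log K]\le C_{\log}$, and for any multipliers for $C_{\log}$,
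\begin{equation}
\label{eq_main2}
H_\alpha(K)\le\frac1{1-\alpha}\log\Big(-\frac\lambda\alpha C_{\log}-\frac\mu\alpha\Big).
\end{equation}
\end{itemize}
\end{theorem}

These are the bounds of~\cite{WK}. Multipliers exist precisely when $\alpha>\alpha_0$ (Proposition~\ref{prop_range}). If the constant is infinite there is no bound to prove, and $Y=g(X,Z)$ holds with $Z$ uniform and $g$ a conditional quantile function, after identifying the output alphabet with a Borel subset of $\mathbb R$.

\subsection{Proof: Construction with one codeword per unit interval}
Let $P\ll Q$ be probability measures and $L=dP/dQ$. Let $Z=(\tilde Y_k,U_k,V_k)_{k\ge1}$ have independent entries, with $\tilde Y_k\sim Q$ and $U_k,V_k$ uniform on $(0,1)$. Define the score of index $k$ and its distribution function by
\[
S_k=\frac{k-U_k}{L(\tilde Y_k)}\in(0,\infty],\qquad F_k(s)=\PP(S_k\le s).
\]
\emph{Admit} $k$ if $S_k<\infty$ and $V_k\le e^{-F_k(S_k)}$. Let $K$ be the admitted index with the smallest score, and write $S=S_K$.

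\begin{lemma}[Exact selection]
\label{lem_select}
The index $K$ exists and is unique almost surely. The variables $\tilde Y_K\sim P$ and $S\sim\mathrm{Exp}(1)$ are independent, and $K=\lceil S\,L(\tilde Y_K)\rceil$.
\end{lemma}
\begin{proof}
Given $\tilde Y_k=y$ with $L(y)>0$, the score $S_k$ has density $L(y)$ on the interval where $\lceil sL(y)\rceil=k$. Since $L\,dQ=dP$, we have on $0<s<\infty$
\begin{equation}
\label{eq_score}
\PP(S_k\in ds,\tilde Y_k\in dy)=\mathbf 1\{\lceil sL(y)\rceil=k\}\,ds\,P(dy).
\end{equation}
So each $F_k$ is absolutely continuous, and summing over $k$ gives $\sum_kF_k(s)=s$. An index $j$ is admitted with score at most $s$ with probability
\[
\int_0^se^{-F_j}\,dF_j=1-e^{-F_j(s)}.
\]
Say that $k$ \emph{wins} if it is admitted and no other admitted index has score at most $S_k$. By independence, given $S_k=s$ and $\tilde Y_k=y$, this has probability
\[
e^{-F_k(s)}\prod_{j\ne k}e^{-F_j(s)}=e^{-s}.
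\]
Multiplying by~\eqref{eq_score},
\begin{multline*}
\PP(k\text{ wins},\,S_k\in ds,\,\tilde Y_k\in dy)\\
=\mathbf 1\{\lceil sL(y)\rceil=k\}\,e^{-s}ds\,P(dy).
\end{multline*}
At most one index wins, and these measures sum over $k$ to the probability measure $e^{-s}ds\,P(dy)$. All the claims follow.
\end{proof}

For the theorem, take $Q=Q_{Y_{\alpha+1}}$ if $\alpha<1$,\footnote{The proof in~\cite{WK} names $Q_{Y_\alpha}$ here, but the identity it uses for $I_{\alpha+1}$ requires the minimizer of order $\alpha+1$.} and $Q=Q_Y$ if $\alpha>1$. The finiteness assumption gives a density $L(x,y)$ of $P_{XY}$ with respect to $P_X\times Q$. Draw $Z$ independently of $X$ and, when $X=x$, apply the rule to $L(x,\cdot)$, setting $K=1$ on the null event where it is undefined. The rule is measurable in $(x,Z)$, because
\[
F_k(s)=\int\min\{1,[sL(x,y)-k+1]^+\}\,Q(dy).
\]
By Lemma~\ref{lem_select}, $(X,\tilde Y_K)\sim P_{XY}$. We may therefore take $Y=\tilde Y_K$: for a prescribed pair $(X,Y)$, draw $Z$ from its conditional law given $(X,\tilde Y_K)$. Writing $L=L(X,Y)$ from now on, we have a representation with
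\begin{equation}
\label{eq_ceiling}
K=\lceil SL\rceil,\qquad S\sim\mathrm{Exp}(1)\text{ independent of }(X,Y).
\end{equation}

\subsection{Proof: Moment and R\'enyi entropy bounds}
By~\eqref{eq_ceiling}, $\E[K\mid X,Y]\le L+1$. Also $\E[1/L]=(P_X\times Q)(L>0)\le1$. For $\alpha<1$, concavity and Jensen's inequality give
\begin{align*}
\E[K^\alpha]\le\E[(L+1)^\alpha]&\le\E[L^\alpha]+\alpha\,\E[(1/L)^{1-\alpha}]\\
&\le2^{\alpha D_{\alpha+1}(P_{XY}\|P_X\times Q)}+\alpha=C_\alpha .
\end{align*}
For $\alpha>1$ they give
\begin{align*}
\E[\log K]&\le\E[\log L]+\E[\log(1+1/L)]\\
&\le D(P_{XY}\|P_X\times Q)+1=C_{\log}.
\end{align*}

Now take multipliers, and let $B$ be the argument of the logarithm in~\eqref{eq_main1} or~\eqref{eq_main2}. By~\eqref{eq_w} and~\eqref{eq_q}, $B=\sum_kq_kw_k=\sum_kq_k^\alpha$. We have $\lambda>0$, since otherwise $(q_k)$ would be nondecreasing and could not be a pmf. The moment bounds thus say that $\E[w_K]\le B$ if $\alpha<1$, and $\E[w_K]\ge B$ if $\alpha>1$.

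Let $p_k=\PP(K=k)$. The tangent to $u\mapsto u^\alpha$ at $q_k$ takes the value $(1-\alpha)q_k^\alpha+\alpha[w_k]^+p_k$ at $p_k$. It lies above the graph if $\alpha<1$ and below it if $\alpha>1$. Summing over $k$,
\begin{align*}
\textstyle\sum_kp_k^\alpha&\le(1-\alpha)B+\alpha\E[w_K]\le B&&(\alpha<1),\\
\textstyle\sum_kp_k^\alpha&\ge(1-\alpha)B+\alpha\E[w_K]\ge B&&(\alpha>1).
\end{align*}
In both cases $H_\alpha(K)\le\frac1{1-\alpha}\log B$. This proves Theorem~\ref{thm_sfrl}.\hfill$\square$

\begin{remark}
In the Poisson construction, the winning arrival time also has the form $SL$ (see \cite[proof of Thm.~5]{FHAL}), but it does not determine the index. The analysis of the earlier arrivals yields $\PP(K>k\mid X,Y)\le(1+1/L)^{-k}$~\cite{LA,Li24}. For the present rule, \eqref{eq_ceiling} gives the exact value $e^{-k/L}$, which is at most that bound. The price is the extra coins $V_k$ and the need to evaluate $F_k$.
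\end{remark}

\subsection{Admissible orders}
In~\cite{WK}, the condition $\alpha>1/2$ comes from the summability of $q_k$. The moment condition in~\eqref{eq_q} is more restrictive.

\begin{proposition}[Range of the R\'enyi-SFRL]
\label{prop_range}
\leavevmode
\begin{enumerate}
\item[(i)] Multipliers for the finite constant in Theorem~\ref{thm_sfrl} exist if and only if $\alpha>\alpha_0$.
\item[(ii)] For each $0<\alpha<\alpha_0$ there is a pair with $I_{\alpha+1}(X;Y)<\infty$ for which every representation has $H_\alpha(K)=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{apx_range}.
\end{proof}

One may instead read the right side of~\eqref{eq_main1} as the supremum of $H_\alpha$ over all pmfs with $\alpha$-moment at most $C_\alpha$. In that form the bound holds for every $\alpha\in(0,1)$, by the moment bound in Theorem~\ref{thm_sfrl}.

\begin{remark}
For $\alpha>1$ the pmf $(q_k)$ has finite support, and the discussion in~\cite{WK} attributes this property to the representation. However, $(q_k)$ is only a comparison law. If $Y=X$ is geometric, then $X$ is a function of $(K,Z)$ and is independent of $Z$, so $K$ must take infinitely many values.
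\end{remark}

\subsection{Smaller orders and Campbell's coding cost}
For $\alpha\le\alpha_0$ one can use information of a higher order. Hill, Alajaji and Linder \cite[Thm.~2]{HAL} proved bounds of the following kind with the Poisson construction. They also follow directly from~\eqref{eq_ceiling}.

\begin{corollary}[All orders below one]
Let $0<\alpha<1$, $r>(1-\alpha)/\alpha$ and $I_{1+r}(X;Y)<\infty$. Then some representation satisfies
\begin{align*}
H_\alpha(K)\le{}&\frac{\alpha}{1-\alpha}\log\Big(1+\Gamma(1+r)\,2^{r(I_{1+r}(X;Y)+1)}\Big)\\
&+\log\zeta\Big(\frac{r\alpha}{1-\alpha}\Big),
\end{align*}
where $\Gamma$ and $\zeta$ are the gamma and Riemann zeta functions.
\end{corollary}
\begin{proof}
Use the construction with $Q=Q_{Y_{1+r}}$. Since $\lceil u\rceil\le\max\{1,2u\}$, \eqref{eq_ceiling} gives $\E[K^r]\le1+2^r\Gamma(1+r)\E[L^r]$, where $\E[L^r]=2^{rI_{1+r}(X;Y)}$. H\"older's inequality then gives
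\[
\sum_k(p_kk^r)^\alpha k^{-r\alpha}\le\E[K^r]^\alpha\,\zeta\Big(\frac{r\alpha}{1-\alpha}\Big)^{1-\alpha}.\qedhere
\]
\end{proof}
Campbell's codeword lengths $\ell(k)=\lceil-\log(p_k^\alpha/\sum_jp_j^\alpha)\rceil$ satisfy $\frac1t\log\E[2^{t\ell(K)}]\le H_\alpha(K)+1$ for $t=(1-\alpha)/\alpha$~\cite{Campbell}. The corollary therefore bounds the cost of any order $t>0$, provided $I_{1+r}(X;Y)$ is finite for some $r>t$.

\section{Conclusion}
Placing one codeword in each unit interval, and admitting it with a suitable probability, gives an exact sampler with index $\lceil SL\rceil$. The R\'enyi-SFRL follows from this identity and convexity wherever its bounds are defined. For the Gaussian R\'enyi RDP function with $\alpha\ne1$ and $0<D<\sigma^2$, the formula of~\cite{WK} is a strict upper bound. We have not determined the true value.

\appendices
\section{Proof of Theorem~\ref{thm_gauss}}
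\label{apx_gauss}
\subsection*{Jointly Gaussian pairs}
Consider any channel $W(y|x)=\phi_v(y-cx)$ with $v>0$, and put $\tau=v+\alpha c^2\sigma^2$. Since $\phi_v^\alpha=(2\pi v)^{(1-\alpha)/2}\alpha^{-1/2}\phi_{v/\alpha}$, a Gaussian convolution gives
\begin{equation}
\label{eq_A}
A(y)=(v/\tau)^{(1-\alpha)/2}\,\phi_\tau(y)^\alpha .
\end{equation}
By~\eqref{eq_sibson} we obtain the known value \cite[Ex.~3.3]{EGI}
\[
I_\alpha(X;Y)=\frac12\log\frac\tau v=\frac12\log\Big(1+\frac{\alpha\rho^2}{1-\rho^2}\Big),
\]
where $\rho$ is the correlation coefficient. Degenerate pairs can be ignored: $Y=0$ is infeasible, and $|\rho|=1$ gives $I_\alpha=\infty$.

If $Y$ has variance $\gamma>0$, the distortion constraint reads
\[
\rho\ge\rho_D(\gamma):=\frac{\sigma^2-D+\gamma}{2\sigma\sqrt\gamma}>0.
\]
We have $\rho_D(\gamma)\le1$ exactly on $\mathcal I_D$, with strict inequality in its interior. The function $\rho_D$ decreases up to $\gamma=\sigma^2-D$ and increases afterwards. So the smallest feasible correlation is $\rho_D(\gamma^\star)$, attained with distortion exactly $D$ by the parameters~\eqref{eq_cv}. Since $\sigma^2\in\mathcal I_D\cap\mathcal I_P$, the point $\gamma^\star$ lies in $[\sigma^2-D,\sigma^2]$, which is inside the interior of $\mathcal I_D$. Hence these parameters satisfy $c>0$ and $v>0$. This proves (i).

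\subsection*{A perturbation that lowers the information}
Take $c,v$ from~\eqref{eq_cv}. Let $u$ be the convolution of the signed measure $\frac12\delta_{-1}-\delta_0+\frac12\delta_1$ with the uniform density on $[-\eta,\eta]$. Then $u$ is bounded, has compact support, and satisfies $\int u(x)\,dx=\int xu(x)\,dx=0$. Define
\[
f_\varepsilon(x,y)=\phi_{\sigma^2}(x)\,\phi_v(y-cx)+\varepsilon\,u(x)u(y).
\]
For fixed $\eta>0$ and small $|\varepsilon|$, this is a positive probability density with the same marginals and the same $\E[XY]$ as $f_0$. Its distortion and perception values are therefore those of $f_0$.

Let $J(\varepsilon)$ be the integral in~\eqref{eq_sibson} for $f_\varepsilon$, namely
\[
J(\varepsilon)=\int\Big(\int\phi_{\sigma^2}(x)^{1-\alpha}f_\varepsilon(x,y)^\alpha\,dx\Big)^{1/\alpha}dy .
\]
The perturbation is bounded and supported in a compact square, on which $f_0$, $\phi_{\sigma^2}$ and $A$ are bounded above and away from zero. We may thus differentiate under the integrals. By~\eqref{eq_A},
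\begin{align*}
J'(0)&=\iint A(y)^{\frac{1-\alpha}{\alpha}}\phi_v(y-cx)^{\alpha-1}u(x)u(y)\,dx\,dy\\
&=M\iint e^{ax^2+by^2+\kappa xy}\,u(x)u(y)\,dx\,dy,
\end{align*}
where $M>0$ does not depend on $\eta$, $\kappa=(\alpha-1)c/v$, and
\[
a=\frac{(1-\alpha)c^2}{2v},\qquad b=\frac{1-\alpha}2\Big(\frac1v-\frac1\tau\Big).
\]
Since $c>0$ and $\tau>v$, both $a$ and $b$ are nonzero with the sign of $1-\alpha$. As $\eta\to0$, the last integral tends to
\[
e^{a+b}\cosh\kappa-e^a-e^b+1\ \ge\ (e^a-1)(e^b-1)>0 .
\]
Fix $\eta$ so small that $J'(0)>0$. Then $\frac{\alpha}{\alpha-1}\log J(\varepsilon)$ has nonzero derivative at $\varepsilon=0$, where it equals $G_\alpha(D,\Delta)$. A small $\varepsilon$ with the sign of $1-\alpha$ makes it strictly smaller. This proves (ii).\hfill$\square$

\section{Proof of Proposition~\ref{prop_range}}
\label{apx_range}
\subsection*{Existence of multipliers}
Suppose $\alpha<1$ and multipliers exist. As shown in Section~\ref{sec_sfrl}, $\lambda>0$. Hence $q_kk^\alpha$ is asymptotic to a positive multiple of $k^{-\alpha^2/(1-\alpha)}$. Its summability forces $\alpha^2>1-\alpha$, that is, $\alpha>\alpha_0$.

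Conversely, let $\alpha>\alpha_0$. For $t>0$ let $q^{(t)}$ be the pmf proportional to the weights
\[
\begin{cases}
\big(1+t(k^\alpha-1)\big)^{1/(\alpha-1)},&\alpha<1,\\
\big([1-t\log k]^+\big)^{1/(\alpha-1)},&\alpha>1.
\end{cases}
\]
Each $q^{(t)}$ has the form in~\eqref{eq_q} for some $\lambda,\mu$. The weights are nonincreasing in $t$, and are summable both alone and against $m_k$. By dominated convergence, the moment $\sum_kq^{(t)}_km_k$ is continuous in $t$ and tends to $m_1$ as $t\to\infty$. As $t\to0$ every weight increases to $1$, so the mass of each finite set tends to $0$ and the moment tends to infinity. The moment therefore takes every value in $(m_1,\infty)$. Since $C_\alpha>1=m_1$ for $\alpha<1$, and $C_{\log}>0=m_1$ for $\alpha>1$, this proves (i).

\subsection*{A source with infinite coding cost}
Let $\alpha<\alpha_0$ and $Y=X$, with $P_X(n)$ proportional to $n^{-1/\alpha}$ for $n\ge1$. Since $\alpha(1+\alpha)<1$, the sum $T=\sum_nP_X(n)^{1/(1+\alpha)}$ is finite. The choice $Q_Y(n)=P_X(n)^{1/(1+\alpha)}/T$ gives
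\[
2^{\alpha I_{\alpha+1}(X;Y)}\le\sum_nP_X(n)Q_Y(n)^{-\alpha}=T^{1+\alpha}<\infty .
\]
In any representation, $X$ is independent of $Z$ and can be recovered from $(K,Z)$. So for almost every value of $Z$, the index $K$ is an injective function of $X$. By Jensen's inequality,
\begin{align*}
\sum_k\PP(K=k)^\alpha&\ge\E\Big[\sum_k\PP(K=k\mid Z)^\alpha\Big]\\
&=\sum_nP_X(n)^\alpha=\infty .
\end{align*}
This proves (ii).\hfill$\square$

\end{document}
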